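# A Short Geometric Proof of the Implicit Bias of Polyak and Line-Search Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. [3] showed that on separable data, gradient descent on the logistic loss with Polyak or line-search step sizes approaches the maximum $l_2$-margin at rate $O([\ln n]^2/T)$. Their proof recasts the algorithm as a perturbed two-player game and bounds the regret of each player. We give a short, self-contained proof based on one observation: the ball centered at the new iterate and passing through the old one lies in the old sublevel set. Evaluating the loss at a single point of this ball converts distance traveled into margin, with no per-step error. The argument uses only Taylor's theorem, convexity and the triangle inequality. It also sharpens the rate to $O(\ln n/T)$ and allows any initialization. A variant covers the cross-entropy loss.

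## 1. Introduction

Consider training a linear classifier on $n$ separable examples by gradient descent (GD),

$$\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t). \tag{1}$$

For the logistic loss and a constant step size, the normalized margin tends to its maximum $\gamma$ only at a logarithmic rate [11]. Fan et al. [3, Theorem 5] proved that two classical adaptive rules are much faster. With Armijo line-search (`GD-LS`) [1] or the Polyak step size (`GD-Polyak`) [10], each capped at $1/f(\theta_t)$, the margin gap is $O([\ln n]^2/T)$ once $T$ exceeds a threshold of order $[\ln n]^2$. Neither rule needs to know $\gamma$.

We know of two routes to a $1/T$ margin rate for GD on the logistic loss, and both take considerable work.

1. Fan et al. [3] use the reduction of Wang et al. [14] from margin maximization to regret in a zero-sum game. The reduction matches GD exactly only for the exponential loss. They therefore perturb one player, rederive its regret, and compare the normalized gradients of the two losses. They then sum the errors using a separate loss convergence rate for each step size rule.

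2. Ji and Telgarsky [5] view GD as mirror descent on a dual problem. This requires convexity of a smoothed margin, its conjugate and Bregman distance, and a smoothness estimate on its sublevel sets. Their logistic result concerns a prescribed schedule that depends on $\gamma$, with steps of about half the cap above.

This leads to the question:

*Does the **margin rate** of **line-search** and **Polyak step sizes** follow directly from the descent lemma?*

We show that it does. Our contributions are:

1. We prove the theorem of Fan et al. without games, regret bounds, dual iterates or a comparison between the gradients of two losses. One argument handles both rules, and no result from the cited papers is assumed.

2. The proof gives a stronger statement. From $\theta_0=0$, the margin gap is $O(\ln n/(\gamma T))$ after $O([\ln n]^2/\gamma^2)$ iterations. The constants are explicit, and every initialization and every admissible parameter of the two rules is covered.

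## 2. Preliminaries

**Related Works** The closest analysis is that of Ji and Telgarsky [5], whose outline we keep: wait until the loss is small, then compare a smoothed margin with the length of the path. Such comparisons also appear in [8, 12]. Our potential in (6) is a monotone transform of the smoothed margin of [5, 7]. The bound on the waiting time is a perceptron-type argument [9], used with adaptive steps in [3, 6, 13]. The smoothness inequality (3) is known; see, for example, Kale et al. [6]. It is also standard that the descent lemma places a ball inside a sublevel set, as in the moving balls method [2]. What we believe to be new is the use of this ball to bound the margin, in place of the dual and game arguments. The multiclass extension additionally adapts comparator ideas from [4, 15].

**Setup** Let $z_i:=y_ix_i$, where $y_i\in\{\pm1\}$ and $\|x_i\|\le1$ for $i\in[n]$. Define

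$$m(\theta):=\min_{i\in[n]}\langle z_i,\theta\rangle,\qquad \gamma:=\max_{\|\theta\|=1}m(\theta).$$

The data are separable, so $\gamma>0$. Fix a unit vector $u$ with $m(u)=\gamma$. The objective is $f=L/n$, where

$$L(\theta):=\sum_{i=1}^n\ell(\langle z_i,\theta\rangle),\qquad \ell(\xi)=e^{-\xi}\quad\text{or}\quad\ell(\xi)=\ln(1+e^{-\xi}).$$

The logistic loss has $-\ell'=1-e^{-\ell}$ and $\ell''=-\ell'e^{-\ell}$. Thus both losses satisfy

$$0<\ell''(\xi)\le-\ell'(\xi)\le\ell(\xi)\le e^{-\xi}. \tag{2}$$

It follows that $L$ is convex, $\|\nabla L\|\le L$, and $\nabla^2\ln L\preceq\nabla^2L/L\preceq I$. Write $g_t:=-\nabla L(\theta_t)/L(\theta_t)$. Then $\|g_t\|\le1$, and Taylor's theorem gives

$$\ln L(\theta_t+v)\le\ln L(\theta_t)-\langle g_t,v\rangle+\tfrac12\|v\|^2\qquad\text{for all }v. \tag{3}$$

**Adaptive Step Sizes** As in [3], the cap is $\eta^t_{\max}=1/f(\theta_t)$ throughout, and the rules are

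$$\begin{aligned}
\texttt{GD-LS}:&\quad f(\theta_t-\eta_t\nabla f(\theta_t))\le f(\theta_t)-c\,\eta_t\|\nabla f(\theta_t)\|^2, && c\in(0,1),\\
\texttt{GD-Polyak}:&\quad \eta_t=\min\Big\{\frac{f(\theta_t)}{c\|\nabla f(\theta_t)\|^2},\ \eta^t_{\max}\Big\}, && c>0.
\end{aligned}$$

`GD-LS` may take the largest admissible $\eta_t\le\eta^t_{\max}$, in which case we set $\beta:=1$. Alternatively, it may backtrack from $\eta^t_{\max}$ by a factor $\beta\in(0,1)$. With $\alpha_t:=\eta_tf(\theta_t)$, the update (1) reads

$$\theta_{t+1}=\theta_t+\alpha_tg_t.$$

We need only one property of the two rules, which is checked in App. A.

**Lemma 1** *For all $t$ we have $a\le\alpha_t\le1$, where $a:=\beta(1-c)$ for `GD-LS` and $a:=\min\{1,1/c\}$ for `GD-Polyak`.*

**A Ball for Margin Analysis** Let $r_t:=\|\theta_{t+1}-\theta_t\|$ be the length of step $t$.

**Lemma 2** *If $\|\theta-\theta_{t+1}\|\le r_t$, then $L(\theta)\le L(\theta_t)$.*

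**Proof** Apply (3) with $v=\theta-\theta_t$, use $\alpha_t\le1$, and complete the square:

$$\ln\frac{L(\theta)}{L(\theta_t)}\le-\langle g_t,v\rangle+\frac{\|v\|^2}{2\alpha_t}=\frac{\|\theta-\theta_{t+1}\|^2-r_t^2}{2\alpha_t}\le0.\qquad\blacksquare$$

At the center of the ball, the lemma says that the loss never increases. We also apply it at the point of the ball lying furthest back along $u$:

$$L(\theta_{t+1}-r_tu)\le L(\theta_t). \tag{4}$$

So $\theta_{t+1}$ can be reached from a point no worse than $\theta_t$ by moving the *entire* step length in the max-margin direction.

## 3. Margin Convergence Results

**Exponential Loss** This case shows the mechanism. Moving a distance $r$ along $u$ multiplies each $e^{-\langle z_i,\theta\rangle}$ by at most $e^{-\gamma r}$. Hence (4) gives

$$L(\theta_{t+1})\le e^{-\gamma r_t}L(\theta_t). \tag{5}$$

Multiplying these inequalities recovers [3, Theorem 1] (see App. B).

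**Theorem 3** *For the exponential loss, $\theta_0=0$ and every $T\ge1$, `GD-LS` and `GD-Polyak` satisfy $\dfrac{m(\theta_T)}{\|\theta_T\|}\ge\gamma-\dfrac{\ln n}{a\gamma T}$.*

**Logistic Loss** The logistic loss need not contract by $e^{-\gamma r}$ along $u$. However, (4) only compares two values of $L$, so it also holds for every increasing function of $L$. We use

$$P(\theta):=e^{L(\theta)}-1=\prod_{i=1}^n\big(1+e^{-\langle z_i,\theta\rangle}\big)-1. \tag{6}$$

Once expanded, $P$ is a sum of exponentials, and it contracts just as in (5). No smoothness or convexity of $P$ is needed. This gives the next lemma. The proofs for the logistic loss are in App. C.

**Lemma 4** *For the logistic loss and all $0\le s\le T$,*

$$m(\theta_T)\ge\gamma\sum_{t=s}^{T-1}r_t-L(\theta_s).$$

It remains to find a time at which the loss is at most $1$ and the iterate is still small.

**Lemma 5** *Let $D:=\|\theta_0\|+\ln(4n)/\gamma$. There is a time $\tau\le2D^2/a$ with $L(\theta_\tau)\le1$ and $\|\theta_\tau\|\le2D$.*

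If the iterates travel a distance $S$ after time $\tau$, then $m(\theta_T)\ge\gamma S-1$ while $\|\theta_T\|\le S+2D$. Since $S$ grows linearly in $T$, the main theorem follows.

**Theorem 6** *Let $\theta_0$ be arbitrary, $D=\|\theta_0\|+\ln(4n)/\gamma$ and $T\ge4D^2/a$. For the logistic loss, `GD-LS` and `GD-Polyak` satisfy*

$$\min_{i\in[n]}\frac{y_i\langle\theta_T,x_i\rangle}{\|\theta_T\|}\ge\gamma-\frac{12D}{aT}.$$

*In particular, for $\theta_0=0$ the margin gap is at most $\dfrac{12\ln(4n)}{a\gamma T}$ whenever $T\ge\dfrac{4[\ln(4n)]^2}{a\gamma^2}$.*

**Remark 7** *Theorem 6 contains [3, Theorem 5]. The proof there starts from $\theta_0=0$ and gives a gap of $4\Phi/(\gamma^2T)$ for $T\ge4\Phi/\gamma^2$, with $\Phi$ of order $[\ln n]^2/\gamma^2$. Our threshold is smaller by a factor of order $1/\gamma^2$, and our gap by a factor of order $\ln n/\gamma^3$. Both now match the orders obtained in [5] with a schedule that uses $\gamma$. App. D proves the corresponding result for the cross-entropy loss with the same cap.*

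## 4. Conclusion

The $1/T$ margin rate of Polyak and line-search step sizes follows from applying the descent lemma at $\theta_{t+1}-r_tu$. The rules enter only through the bounds $a\le\eta_tf(\theta_t)\le1$, so the proof covers every step size sequence in this range. Completing the square relies on the Euclidean norm, and we leave other geometries to future work.

## Appendix A. Auxiliary Lemmas

Lemma 1 is the case $B=1$ of the following statement. App. D uses $B=2$.

**Lemma 8** *Let $B\ge1$. Suppose that $\|g_t\|^2\le B$ and that (3) holds with $\frac B2\|v\|^2$ in place of $\frac12\|v\|^2$. Then $a/B\le\alpha_t\le1$.*

**Proof** The cap gives $\alpha_t\le1$. For `GD-Polyak`, $\alpha_t=\min\{1/(c\|g_t\|^2),1\}\ge a/B$.

For `GD-LS`, let $0<\alpha\le(1-c)/B$ and put $q:=\alpha(1-B\alpha/2)\|g_t\|^2\in[0,B\alpha]$. Then

$$\frac{f(\theta_t+\alpha g_t)}{f(\theta_t)}\le e^{-q}\le1-q\Big(1-\frac q2\Big)\le1-\alpha\Big(1-\frac{B\alpha}2\Big)^2\|g_t\|^2\le1-c\,\alpha\|g_t\|^2,$$

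since $(1-B\alpha/2)^2\ge1-B\alpha\ge c$. This is the Armijo condition for the step size $\alpha/f(\theta_t)$. Every such $\alpha$ is therefore accepted, so $\alpha_t\ge\beta(1-c)/B$. ■

## Appendix B. Exponential Loss

**Proof of Theorem 3** We have $L(0)=n$ and $\sum_{t<T}r_t\ge\|\theta_T\|$. Hence (5) gives

$$e^{-m(\theta_T)}\le L(\theta_T)\le ne^{-\gamma\|\theta_T\|},$$

that is, $m(\theta_T)\ge\gamma\|\theta_T\|-\ln n$. Each $g_t$ is a convex combination of the $z_i$, so $\|\theta_T\|\ge\langle\theta_T,u\rangle\ge a\gamma T$. Dividing by $\|\theta_T\|$ proves the claim. ■

## Appendix C. Main Proofs

**Proof of Lemma 4** Expanding (6) gives

$$P(\theta)=\sum_{\emptyset\ne A\subseteq[n]}\ \prod_{i\in A}e^{-\langle z_i,\theta\rangle}.$$

One of the terms is $e^{-m(\theta)}$. Every term has at least one factor, and $\langle z_i,u\rangle\ge\gamma$ for all $i$. Therefore

$$e^{-m(\theta)}\le P(\theta),\qquad P(\theta+ru)\le e^{-\gamma r}P(\theta)\quad\text{for }r\ge0. \tag{7}$$

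By (7) and (4),

$$P(\theta_{t+1})\le e^{-\gamma r_t}P(\theta_{t+1}-r_tu)\le e^{-\gamma r_t}P(\theta_t).$$

Iterating from $s$ to $T$ and using $P\le e^L$, we obtain

$$e^{-m(\theta_T)}\le P(\theta_T)\le\exp\Big(L(\theta_s)-\gamma\sum_{t=s}^{T-1}r_t\Big).\qquad\blacksquare$$

**Proof of Lemma 5** Let $w:=\frac{\ln(4n)}{\gamma}u$. Then $\|w\|\le D$ and $\|\theta_0-w\|\le D$, and (2) gives $L(w)\le1/4$. Whenever $L(\theta_t)>1$, convexity of $L$ yields

$$\langle g_t,w-\theta_t\rangle\ge1-\frac{L(w)}{L(\theta_t)}\ge\frac34.$$

Since $\|g_t\|\le1$ and $a\le\alpha_t\le1$, every such step satisfies

$$\|\theta_{t+1}-w\|^2\le\|\theta_t-w\|^2-\tfrac32\alpha_t+\alpha_t^2\le\|\theta_t-w\|^2-\tfrac a2.$$

A squared distance cannot become negative, so the first time $\tau$ with $L(\theta_\tau)\le1$ is at most $2D^2/a$. The distance to $w$ decreases until then, so $\|\theta_\tau\|\le\|w\|+\|\theta_0-w\|\le2D$. ■

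**Proof of Theorem 6** Take $\tau\le T/2$ from Lemma 5 and let $S:=\sum_{t=\tau}^{T-1}r_t$. For $t\ge\tau$, Lemma 2 gives $L(\theta_t)\le1$. Each $\ell_i:=\ell(\langle z_i,\theta_t\rangle)$ then lies in $[0,1]$, so $1-e^{-\ell_i}\ge\ell_i/2$. Hence

$$r_t\ge\alpha_t\langle g_t,u\rangle=\alpha_t\,\frac{\sum_i(1-e^{-\ell_i})\langle z_i,u\rangle}{\sum_i\ell_i}\ge\frac{a\gamma}2.$$

Thus $S\ge a\gamma T/4$. Since $\gamma D\ge\ln4>1$, we also have $\gamma S\ge\gamma^2D^2>1$.

Lemma 4 gives $m(\theta_T)\ge\gamma S-1>0$, and the triangle inequality gives $\|\theta_T\|\le S+2D$. We conclude that

$$\frac{m(\theta_T)}{\|\theta_T\|}\ge\frac{\gamma S-1}{S+2D}=\gamma-\frac{1+2\gamma D}{S+2D}\ge\gamma-\frac{3\gamma D}{S}\ge\gamma-\frac{12D}{aT}.\qquad\blacksquare$$

## Appendix D. Extensions to Multiclass Setting

Now let $y_i\in[k]$ and $\theta\in\mathbb R^{k\times d}$, regarded as a vector with the Frobenius inner product. For $j\ne y_i$, put $z_{ij}:=(e_{y_i}-e_j)x_i^\top$. There are $N:=n(k-1)$ such vectors, and $\|z_{ij}\|^2\le2$. Define

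$$m(\theta):=\min_{i,\,j\ne y_i}\langle z_{ij},\theta\rangle,\qquad \ell_i(\theta):=\ln\Big(1+\sum_{j\ne y_i}e^{-\langle z_{ij},\theta\rangle}\Big),\qquad L:=\sum_{i=1}^n\ell_i.$$

The cross-entropy loss is the convex function $f=L/n$. We assume separability and define $\gamma$, $u$, $g_t$, $\alpha_t$, $a$ and $P=e^L-1$ as before.

**Theorem 9** *Let $R:=(1+\ln(2N))/\gamma$, $D:=\|\theta_0\|+R$ and $T\ge4D^2/a$. For the cross-entropy loss, `GD-LS` and `GD-Polyak` with $\eta^t_{\max}=1/f(\theta_t)$ satisfy*

$$\frac{m(\theta_T)}{\|\theta_T\|}\ge\gamma-\frac{48D}{aT}.$$

The smoothness bound doubles in this setting, so the proof of Lemma 2 would require halving the cap. To keep the cap, we move back along $u$ only by the increase in the height $h_t:=\langle\theta_t,u\rangle$. We then show that the height controls the norm. For this we use a comparator that moves along $u$, as in [4], shifted to absorb the squared gradient, as in [15].

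**Proof** Let $p_{ij}:=e^{-\langle z_{ij},\theta\rangle-\ell_i(\theta)}$, so that $\sum_{j\ne y_i}p_{ij}=1-e^{-\ell_i}\le\ell_i$. Differentiation gives

$$-\nabla L=\sum_{i,j}p_{ij}z_{ij},\qquad \nabla^2L\preceq\sum_{i,j}p_{ij}z_{ij}z_{ij}^\top\preceq2L\cdot I.$$

Let $\rho_t$ be the value of $\sum_{i,j}p_{ij}/L$ at $\theta_t$. Then $0<\rho_t\le1$, and $\rho_t\ge1/2$ whenever $L(\theta_t)\le1$. Moreover,

$$\|g_t\|^2\le2\rho_t,\qquad\langle g_t,u\rangle\ge\gamma\rho_t,\qquad\ln\frac{L(\theta_t+v)}{L(\theta_t)}\le-\langle g_t,v\rangle+\|v\|^2. \tag{8}$$

In particular, $h_t$ is increasing, and Lemma 8 gives $a/2\le\alpha_t\le1$.

*Margin.* Let $v$ be the component of $\alpha_tg_t$ orthogonal to $u$. Then $\langle g_t,v\rangle=\|v\|^2/\alpha_t\ge\|v\|^2$, so (8) gives

$$L\big(\theta_{t+1}-(h_{t+1}-h_t)u\big)=L(\theta_t+v)\le L(\theta_t).$$

The function $P$ again expands into nonempty products of the factors $e^{-\langle z_{ij},\theta\rangle}$, and each single factor occurs as a term. So (7) holds, and $P(\theta_{t+1})\le e^{-\gamma(h_{t+1}-h_t)}P(\theta_t)$. Thus the loss never increases, and iterating as in Lemma 4 gives

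$$m(\theta_T)\ge\gamma(h_T-h_s)-L(\theta_s)\qquad\text{for }0\le s\le T. \tag{9}$$

*Waiting time.* Let $h$ be any real number with $e^{-\gamma h}\le2$. Then $w:=(R+h-1/\gamma)u$ is a nonnegative multiple of $u$, so $L(w)\le Ne^{-\gamma\|w\|}=e^{-\gamma h}/2$. By (8), $\alpha_t^2\|g_t\|^2\le2\alpha_t\langle g_t,u/\gamma\rangle$. Expanding the square and then using convexity of $L$, we get

$$\begin{aligned}
\|\theta_{t+1}-(R+h)u\|^2-\|\theta_t-(R+h)u\|^2&\le-2\alpha_t\langle g_t,w-\theta_t\rangle\\
&\le-\alpha_t\Big(2-\frac{e^{-\gamma h}}{L(\theta_t)}\Big).
\end{aligned} \tag{10}$$

For $h=0$, the right side is at most $-a/2$ as long as $L(\theta_t)>1$. As in Lemma 5, the first time $\tau$ with $L(\theta_\tau)\le1$ therefore satisfies $\tau\le2D^2/a\le T/2$ and $\|\theta_\tau\|\le2D$.

*Norm.* We use the standard inequality $m(\theta)\le\gamma\langle\theta,u\rangle$. It follows by letting $\epsilon\downarrow0$ in

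$$\gamma+\epsilon\,m(\theta)\le m(u+\epsilon\theta)\le\gamma\|u+\epsilon\theta\|=\gamma+\epsilon\gamma\langle\theta,u\rangle+O(\epsilon^2).$$

For $t\ge\tau$ we have $L(\theta_t)\le1$, and hence

$$e^{-\gamma h_t}\le e^{-m(\theta_t)}\le P(\theta_t)\le2L(\theta_t)\le2.$$

So (10) applies with $h=h_t$, and its right side is nonpositive. Expanding its left side gives

$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le2(R+h_t)(h_{t+1}-h_t)\le(R+h_{t+1})^2-(R+h_t)^2.$$

Summing over $\tau\le t<T$ yields $\|\theta_T\|^2\le\|\theta_\tau\|^2+(R+h_T)^2$. Put $S:=h_T-h_\tau$. Since $R\le D$ and $|h_\tau|\le\|\theta_\tau\|\le2D$, we obtain $\|\theta_T\|\le S+5D$.

*Rate.* For $t\ge\tau$, (8) gives $h_{t+1}-h_t\ge\alpha_t\gamma\rho_t\ge a\gamma/4$, so $S\ge a\gamma T/8$. As $\gamma D\ge1+\ln2>\sqrt2$, we have $\gamma S\ge\gamma^2D^2/2>1$. By (9) with $s=\tau$,

$$\frac{m(\theta_T)}{\|\theta_T\|}\ge\frac{\gamma S-1}{S+5D}\ge\gamma-\frac{6\gamma D}{S}\ge\gamma-\frac{48D}{aT}.\qquad\blacksquare$$
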